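# A short proof that full constrained order-of-addition designs are optimal

Claude

*Autonomous unpublished manuscript*

> *Abstract*: The response of an order-of-addition (OofA) experiment depends on the sequence in which its components are applied, and some sequences may be ruled out. Chen, Lin, Rios and Zhang (2025) considered groups of components that follow one another in a prescribed order, with at most one precedence constraint inside each group. Their main theorem states that the uniform design on the feasible orders is $D$- and $G$-optimal. Its proof lists the entries of the moment matrix and inverts that matrix. This paper gives a short, self-contained proof in which no entry of either matrix is evaluated. Relabeling and reversing orders yield an orthonormal basis of the model with a constant sum of squares, and both optimality properties follow from the inequalities between means. The same argument characterizes the optimal designs and converts unconstrained OofA orthogonal arrays into optimal constrained fractions.

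## 1 Introduction

An order-of-addition (OofA) experiment compares sequences in which $m$ components can be applied. Usually only a few of the $m!$ sequences can be run, so a benchmark is needed for judging a fraction. Under the pairwise ordering (PWO) model of Van Nostrand (1995), the benchmark is the full design, which Peng et al. (2019) showed to be optimal for a wide class of criteria. Fractions that match it were studied by Voelkel (2019), Tsai (2022), and Schoen and Mee (2023).

Applications often exclude some sequences. Voelkel (2019) and Mee (2020) discussed restricted orderings, Zheng and Rios (2024) treated ordered groups under a transition-effect model, and Rios and Lin (2025) gave algorithms for general precedence constraints. Chen et al. (2025) introduced the pairwise-group constrained ordering (PWGCO) model for ordered groups. They also introduced the mixed-pairwise constrained ordering (MPWCO) model, in which each group may contain one pair with a prescribed order. Their Theorem 3 states that the full design is $D$- and $G$-optimal under the second model, which contains the first.

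The proof of Chen et al. (2025) is the only one of that theorem known to us. It starts from the optimality theorem and moment formulas of Peng et al. (2019). It then sorts the off-diagonal entries of the constrained moment matrix into cases with values $0$, $\pm1/3$ and $\pm1/9$, writes the inverse in block form, evaluates a quadratic form at every feasible order, and applies the equivalence theorem of Kiefer and Wolfowitz (1960).

This paper replaces those calculations with three observations about an orthonormal basis for the PWO factors of each group.

1. The sum of squares of the basis functions is constant, because relabeling the components does not change it.
2. The basis stays orthonormal when one constraint is imposed, because reversing an order does not change a product of two basis functions.
3. The bases of different groups fit together, because the groups are independent under the full design.

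No result of optimal design theory is used as an input.

Each ingredient has a precedent. The first observation is the classical invariance argument for spherical harmonics (Stein and Weiss, 1971, Chapter IV). Its conclusion is known for unconstrained OofA experiments; see Tsai (2022) and Georgiou et al. (2026, Section 2.3), who derive it from an explicit inverse. Reversal underlies the foldover designs of Mee (2020) and Georgiou et al. (2026). The closest precursor of the second observation is in Chen et al. (2025), who compare entries to identify the moment matrix of one constrained group with an unconstrained moment matrix without intercept. The third observation is the principle behind product designs for additive models (Schwabe and Wierich, 1995). The final step of the proof is the elementary direction of the equivalence theorem. The contribution here is to combine these ideas through one choice of basis, so that the computation disappears.

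Section 2 sets up the models. Section 3 states the optimality results, of which Theorem 2 is the main one. Section 4 draws a consequence for fractional designs, and Section 5 concludes. All proofs are in the Appendix.

## 2 Modeling for constrained OofA experiments

### 2.1 Preliminaries

Let $\pi=(\pi_1,\ldots,\pi_k)$ be an order of a set of $k$ components. For distinct components $i$ and $j$, the PWO factor $I_{ij}(\pi)$ equals $1$ if $i$ comes before $j$, and $-1$ otherwise. Thus $I_{ji}=-I_{ij}$.

Two operations on orders will be needed. A permutation $\sigma$ of the components *relabels* $\pi$ as $\sigma\pi=(\sigma(\pi_1),\ldots,\sigma(\pi_k))$, and

$$
I_{ij}(\sigma\pi)=I_{\sigma^{-1}(i)\,\sigma^{-1}(j)}(\pi). \tag{1}
$$

The *reverse* of $\pi$ is $\bar\pi=(\pi_k,\ldots,\pi_1)$, and

$$
I_{ij}(\bar\pi)=-I_{ij}(\pi). \tag{2}
$$

### 2.2 The two constrained ordering models

Partition the components $1,\ldots,m$ into nonempty groups $G_1,\ldots,G_{n_G}$, to be applied in this sequence. Put $c_g=1$ if $G_g$ carries a constraint $a_g\to b_g$, meaning that $a_g$ must come before $b_g$, and put $c_g=0$ if it carries none. Let $\Omega_g$ be the set of all orders of $G_g$, and let $\Pi_g\subseteq\Omega_g$ consist of those that obey the constraint, if there is one. A feasible order amounts to one choice from each $\Pi_g$, so the feasible set is

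$$
\Pi=\Pi_1\times\cdots\times\Pi_{n_G}.
$$

Let $P_g$ be the set of pairs $i<j$ in $G_g$ other than the constrained pair. The MPWCO model is

$$
y=\beta_0+\sum_{g=1}^{n_G}\ \sum_{(i,j)\in P_g}\beta_{ij}I_{ij}(\pi)+\epsilon,\qquad \pi\in\Pi, \tag{3}
$$

with uncorrelated errors of mean zero and common variance. The PWGCO model is the case $c_1=\cdots=c_{n_G}=0$. With $q_g=\binom{|G_g|}{2}$, the number of parameters is

$$
p=1+\sum_{g=1}^{n_G}(q_g-c_g).
$$

Let $x(\pi)\in\mathbb R^p$ be the vector of regressors in (3). A design measure $\xi$ is a probability distribution on $\Pi$. Its moment matrix and variance function are

$$
M(\xi)=\sum_{\pi\in\Pi}\xi(\pi)\,x(\pi)x(\pi)^T,\qquad d(\pi,\xi)=x(\pi)^TM(\xi)^{-1}x(\pi).
$$

A measure is $D$-optimal if it maximizes $\det M(\xi)$. It is $G$-optimal if it minimizes $\max_{\pi\in\Pi}d(\pi,\xi)$, which is taken to be infinite when $M(\xi)$ is singular. It is $\phi$-optimal if it maximizes $\phi(M(\xi))$. A criterion $\phi$ is signed permutation invariant if $\phi(RMR^T)=\phi(M)$ for all signed permutation matrices $R$.

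The full constrained OofA design (COD) runs each element of $\Pi$ once. It corresponds to the uniform measure $\xi_0$.

## 3 Optimality of full constrained OofA designs

### 3.1 Full CODs with at most one within-group constraint

With at most one within-group constraint, averaging over relabelings is enough.

**Theorem 1.** *Suppose that $\sum_g c_g\le1$, as is the case under the PWGCO model. Then $\xi_0$ is $\phi$-optimal for every concave and signed permutation invariant criterion $\phi$.*

The case $\sum_g c_g=0$ is Theorem 1 of Chen et al. (2025), who also treat one constraint when $n_G=1$. The averaging argument is that of Peng et al. (2019). It is included so that the optimality statements for both models are proved here. Theorem 2 does not depend on it.

### 3.2 Full CODs under the general MPWCO model

The next result contains Theorem 3 of Chen et al. (2025). The number of groups, their sizes, and the values $c_g\in\{0,1\}$ are arbitrary.

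**Theorem 2.** *Under Model (3), $M(\xi_0)$ is nonsingular and $d(\pi,\xi_0)=p$ for every $\pi\in\Pi$. The uniform measure $\xi_0$ is $D$- and $G$-optimal. A measure $\xi$ is optimal for either criterion if and only if $M(\xi)=M(\xi_0)$.*

The proof chooses an orthonormal basis on all orders of a group, including the infeasible ones, and puts the constrained factor first. On the feasible orders this first function becomes the intercept. The other functions remain orthogonal to it, so they are automatically centered. The following example shows the mechanism.

**Example 1.** Let $G_1=\{1,2,3\}$ and $G_2=\{4,5,6\}$, with constraints $1\to2$ and $4\to5$. On the six orders of $G_1$, the functions

$$
f_{11}=I_{12},\qquad f_{12}=\sqrt{3/8}\,(I_{13}+I_{23}),\qquad f_{13}=(3I_{13}-3I_{23}-2I_{12})/\sqrt8
$$

are orthonormal. Their values on the three feasible orders are as follows.

| Order | $f_{11}$ | $f_{12}$ | $f_{13}$ |
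|---|---|---|---|
| $(1,2,3)$ | $1$ | $\sqrt{3/2}$ | $-1/\sqrt2$ |
| $(1,3,2)$ | $1$ | $0$ | $\sqrt2$ |
| $(3,1,2)$ | $1$ | $-\sqrt{3/2}$ | $-1/\sqrt2$ |

The columns are still orthonormal under equal weights, and $f_{12}^2+f_{13}^2=2$ in every row. The second group behaves in the same way. Hence $d(\pi,\xi_0)=1+2+2=p$ at all nine feasible orders.

This example also shows that Theorem 1 does not extend to two constrained groups. Here $\operatorname{tr}M(\xi_0)^{-1}=8$, and at $\pi^*=(1,3,2,4,6,5)$ the vector

$$
M(\xi_0)^{-1}x(\pi^*)=\left(-1,\tfrac32,-\tfrac32,\tfrac32,-\tfrac32\right)^T
$$

has squared length $10$. Moving $\xi_0$ toward the point mass at $\pi^*$ therefore changes $\operatorname{tr}M^{-1}$ at the rate $8-10<0$. So $\xi_0$ is not $A$-optimal, in agreement with a remark of Chen et al. (2025).

The same basis gives the criterion values in Theorem 4 of Chen et al. (2025), whose proof is omitted there. Let $S_g$ be the $q_g\times q_g$ matrix of second moments of the PWO factors of $G_g$ under the uniform measure on $\Omega_g$. An empty determinant is read as $1$.

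**Corollary 1.** *Under Model (3), the optimal $G$-value is $p$, and*

$$
\det M(\xi_0)=\prod_{g=1}^{n_G}\det S_g .
$$

*In particular, the optimal determinant does not depend on which groups are constrained.*

The numerical value follows from $\det S_g=(|G_g|+1)^{|G_g|-1}/3^{q_g}$ (Peng et al., 2019, Theorem 2). This formula is not used in any proof below.

## 4 Construction of optimal fractional CODs by reversal

An OofA orthogonal array (OofA-OA) for $G_g$ is a list of orders over which the PWO factors have the same first and second moments as over $\Omega_g$. Reversing any of its rows preserves the second moments, a fact also recorded by Georgiou et al. (2026, Section 2.2). A constraint can therefore be enforced without adding runs.

**Construction 1.**

*Step 1.* For each $g$, take an OofA-OA for $G_g$ with $n_g$ rows.

*Step 2.* If $c_g=1$, reverse every row in which $b_g$ comes before $a_g$.

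*Step 3.* Output all $n=\prod_g n_g$ concatenations of one row from each array, keeping any repetitions.

**Corollary 2.** *The design from Construction 1 has moment matrix $M(\xi_0)$. It is therefore $D$- and $G$-optimal under Model (3).*

Voelkel (2019) gives OofA-OAs with 12, 12 and 24 runs for four, five and six components. Georgiou et al. (2026) list arrays due to Tsai (2022) with 24 and 48 runs for seven and eight components. Table 1 compares the resulting designs with those in Table 3 of Chen et al. (2025).

**Table 1.** Run sizes of $D$- and $G$-optimal CODs under Model (3).

| Group sizes | $(c_1,\ldots,c_{n_G})$ | Full COD | Chen et al. (2025) | Construction 1 |
|---|---|---:|---:|---:|
| (5) | (1) | 60 | 60 | 12 |
| (6) | (1) | 360 | 120 | 24 |
| (7) | (1) | 2,520 | 840 | 24 |
| (8) | (1) | 20,160 | 1,680 | 48 |
| (4, 8) | (1, 1) | 241,920 | 20,160 | 576 |
| (4, 5, 6) | (1, 1, 0) | 518,400 | 17,280 | 3,456 |

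## 5 Concluding remarks

The $D$- and $G$-optimality of the full COD follows from the identities (1) and (2) and the product form of the feasible set. The correlations between PWO factors are never needed.

The proof also explains the assumption of at most one constraint per group. One constraint keeps exactly one order from each pair $\{\pi,\bar\pi\}$, whereas two constraints can exclude both. The conclusion can then fail, as Chen et al. (2025, Section 6) observe for four components with $1\to2$ and $3\to4$. Optimal weights for general precedence constraints are not addressed here.

## References

Chen, J., D. K. J. Lin, N. Rios, and X. Zhang (2025). Modeling and designs for constrained order-of-addition experiments. arXiv:2501.06559.

Georgiou, S. D., H. Evangelaras, and S. Stylianou (2026). Exact optimality and foldover designs in order-of-addition experiments. arXiv:2611.08793.

Kiefer, J. and J. Wolfowitz (1960). The equivalence of two extremum problems. *Canadian Journal of Mathematics 12*, 363–366.

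Mee, R. W. (2020). Order-of-addition modeling. *Statistica Sinica 30*, 1543–1559.

Peng, J., R. Mukerjee, and D. K. J. Lin (2019). Design of order-of-addition experiments. *Biometrika 106*, 683–694.

Rios, N. and D. K. J. Lin (2025). Graphical methods for order-of-addition experiments. *Journal of the Royal Statistical Society, Series B*. doi:10.1093/jrsssb/qkaf020.

Schoen, E. D. and R. W. Mee (2023). Order-of-addition orthogonal arrays to study the effect of treatment ordering. *Annals of Statistics 51*, 1877–1894.

Schwabe, R. and W. Wierich (1995). D-optimal designs of experiments with non-interacting factors. *Journal of Statistical Planning and Inference 44*, 371–384.

Stein, E. M. and G. Weiss (1971). *Introduction to Fourier Analysis on Euclidean Spaces*. Princeton University Press.

Tsai, S.-F. (2022). Generating optimal order-of-addition designs with flexible run sizes. *Journal of Statistical Planning and Inference 218*, 147–163.

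Van Nostrand, R. C. (1995). Design of experiments where the order of addition is important. In *ASA Proceedings of the Section on Physical and Engineering Sciences*, 155–160.

Voelkel, J. G. (2019). The design of order-of-addition experiments. *Journal of Quality Technology 51*, 230–241.

Zheng, J. and N. Rios (2024). Exact designs for order-of-addition experiments under a transition-effect model. arXiv:2411.03504.

## Appendix

***Proof of Theorem 1.*** Regard $x$ as a function on $\Omega=\prod_g\Omega_g$. If there is a constraint $a\to b$, replace the entry $1$ of $x$ by $I_{ab}$, which changes nothing on $\Pi$. The mean of $xx^T$ over $\Omega$ is then $M(\xi_0)$. Indeed, without a constraint $\Omega=\Pi$. With one, reversing the order within every group exchanges $\Pi$ and $\Omega\setminus\Pi$ and sends $x$ to $-x$.

Let $\Gamma$ be the group of permutations of the components that preserve each $G_g$. By (1), each $\sigma\in\Gamma$ satisfies $x(\sigma\pi)=R_\sigma x(\pi)$ for a signed permutation matrix $R_\sigma$. For fixed $\pi$, the order $\sigma\pi$ runs once through $\Omega$ as $\sigma$ runs through $\Gamma$. Hence, for every $\xi$,

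$$
M(\xi_0)=\frac1{|\Gamma|}\sum_{\sigma\in\Gamma}R_\sigma M(\xi)R_\sigma^T .
$$

Concavity and invariance give $\phi(M(\xi_0))\ge\phi(M(\xi))$. ∎

***Proof of Theorem 2.*** Means and inner products of functions on a finite set refer to the uniform measure on that set.

*Step 1: relabeling.* Fix $g$, and let $W_g$ be the span of the factors $I_{ij}$, $i<j$ in $G_g$, as functions on all of $\Omega_g$. These $q_g$ factors are linearly independent, because exchanging $i$ and $j$ in an order where they are adjacent changes $I_{ij}$ and no other factor. Choose an orthonormal basis $f_{g1},\ldots,f_{gq_g}$ of $W_g$, starting with the unit vector $f_{g1}=I_{a_gb_g}$ if $c_g=1$.

Let $\sigma$ be a permutation of $G_g$. The functions $\pi\mapsto f_{gr}(\sigma\pi)$ lie in $W_g$ by (1), and they are orthonormal because $\sigma$ permutes $\Omega_g$. Two orthonormal bases differ by an orthogonal matrix, so $\sum_r f_{gr}(\sigma\pi)^2=\sum_r f_{gr}(\pi)^2$. Every order is a relabeling of every other, so this sum is constant and equals its mean:

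$$
\sum_{r=1}^{q_g}f_{gr}(\pi)^2=q_g\qquad\text{for all }\pi\in\Omega_g. \tag{4}
$$

*Step 2: reversal.* We show that the constant $1$ and the functions $f_{gr}$ with $r>c_g$ are orthonormal on $\Pi_g$. By (2), every $f_{gr}$ changes sign under reversal. If $c_g=0$, each $f_{gr}$ therefore has mean zero on $\Pi_g=\Omega_g$, as required. If $c_g=1$, then $\Pi_g$ contains exactly one order from each pair $\{\pi,\bar\pi\}$, and a product $f_{gr}f_{gs}$ takes the same value at both. So $f_{g1},\ldots,f_{gq_g}$ remain orthonormal on $\Pi_g$, where $f_{g1}=1$.

*Step 3: independence.* Let $f$ be the $p$-vector of functions on $\Pi$ consisting of $1$ and all $f_{gr}$ with $r>c_g$, each evaluated at the order of its own group. Under $\xi_0$ the orders of the groups are independent and uniform, so mean-zero functions of different groups are orthogonal. By Step 2 and (4),

$$
\sum_{\pi\in\Pi}\xi_0(\pi)f(\pi)f(\pi)^T=\mathrm{Id}_p,
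\qquad
\|f(\pi)\|^2=1+\sum_g(q_g-c_g)=p\quad(\pi\in\Pi). \tag{5}
$$

The within-group factors omitted from $x$ are constant on $\Pi$, so $f=Tx$ for some $p\times p$ matrix $T$. The first identity in (5) reads $TM(\xi_0)T^T=\mathrm{Id}_p$. Thus $T$ and $M(\xi_0)$ are nonsingular.

*Step 4: comparison.* A measure with singular moment matrix is worse than $\xi_0$ under both criteria. For any other $\xi$, put

$$
B=TM(\xi)T^T=\sum_{\pi\in\Pi}\xi(\pi)f(\pi)f(\pi)^T,
$$

so that $d(\pi,\xi)=f(\pi)^TB^{-1}f(\pi)$. By (5), $d(\pi,\xi_0)=p$ and $\operatorname{tr}B=p$. The eigenvalues of $B$ are positive with arithmetic mean $1$, so their geometric and harmonic means are at most $1$. Therefore

$$
\frac{\det M(\xi)}{\det M(\xi_0)}=\det B\le1,
\qquad
\max_{\pi\in\Pi}d(\pi,\xi)\ \ge\ \sum_{\pi\in\Pi}\xi_0(\pi)\,d(\pi,\xi)=\operatorname{tr}B^{-1}\ \ge\ p .
$$

Hence $\xi_0$ is $D$- and $G$-optimal. If $\xi$ attains either bound, all eigenvalues of $B$ equal $1$, so $M(\xi)=M(\xi_0)$. The converse holds because both criteria depend only on the moment matrix. ∎

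***Proof of Corollary 1.*** The $G$-value is part of Theorem 2. Let $w_g$ list the PWO factors of $G_g$ in the order in which they occur in $x$, preceded by $I_{a_gb_g}$ if $c_g=1$. Choose the basis in Step 1 by applying the Gram–Schmidt process to this list. Then $w_g=L_g(f_{g1},\ldots,f_{gq_g})^T$ with $L_g$ lower triangular, and $\det S_g=(\det L_g)^2$. If $c_g=1$, then $(L_g)_{11}=1$.

In the relation $x=T^{-1}f$, the matrix $T^{-1}$ is therefore lower triangular. Its diagonal consists of $1$ and the entries $(L_g)_{rr}$ with $r>c_g$. Hence

$$
\det M(\xi_0)=(\det T^{-1})^2=\prod_g(\det L_g)^2=\prod_g\det S_g .
$$

∎

***Proof of Corollary 2.*** Over the rows of an OofA-OA for $G_g$, the functions $f_{g1},\ldots,f_{gq_g}$ are orthonormal with mean zero, because these properties involve only first and second moments of PWO factors. If $c_g=1$, reversing rows leaves all products $f_{gr}f_{gs}$ unchanged and makes $f_{g1}=1$ on every row. In either case, the resulting rows lie in $\Pi_g$, and $1$ and the $f_{gr}$ with $r>c_g$ are orthonormal over them.

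Under the measure $\xi$ of the output design, the groups are independent. As in Step 3 above, $TM(\xi)T^T=\mathrm{Id}_p$, so $M(\xi)=M(\xi_0)$. ∎
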